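# Regret Curves of Greedy IMED Strategies for Graph-Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study IMED-GS, the index strategy proposed by Saber, Ménard and Maillard (2020) for Bernoulli bandits whose users are linked by a known weighted graph. Its expected regret $R(T)$, divided by $\log T$, lies asymptotically between the optimal constant $C^\star$ and the constant $C^0$ of a learner who ignores the graph. We show that this ratio need not converge, and can sweep almost the whole interval forever. For every $\varepsilon>0$ we build a stationary instance with two arms and 14 users on which $C^\star\le\varepsilon C^0$, the lower limit is at most $(1+\varepsilon)C^\star$, and the upper limit is at least $(1-\varepsilon)C^0$.

More generally, let $F$ be continuous with $F(\Lambda\ell)=\Lambda F(\ell)$ for some $\Lambda>1$. We prove that $R(T)/C^0$ can be kept within $\varepsilon\log T$ of $F(\log T)$ for all large $T$, for every $\varepsilon$ and on an instance depending on $\varepsilon$, if and only if $F$ is nondecreasing and 1-Lipschitz. The instances are tuned and use small means. Both results also hold for the variant IMED-GS₂ with round-robin users. Finally, a two-user example shows that IMED-GS⋆₂, as its pseudo-code is printed, is not asymptotically optimal.

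## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly samples one of several unknown distributions and tries to collect large rewards. Since Lai and Robbins (1985), the long-run performance of a strategy on an instance has been summarized by one number, the coefficient of $\log T$ in its regret. In this paper we show that a natural strategy for a structured problem may have no such coefficient, and we describe what its regret can do instead.

**Unstructured bandits.** For independent Bernoulli arms, KL-UCB (Cappé et al., 2013) and IMED (Honda and Takemura, 2015) attain the Lai–Robbins bound. Each sub-optimal arm is pulled until its own samples rule it out, so its count divided by $\log T$ converges.

**Structured configurations.** When one arm carries information about others, the best coefficient is the value of an optimization problem (Graves and Lai, 1997), and it can be approached by tracking a solution (Combes et al., 2017). Lattimore and Szepesvári (2017) showed that optimism and Thompson sampling can miss this value by an arbitrary factor in linear bandits. Chen and Lu (2026) showed that near-minimax strategies have highly variable pull counts in the worst case over instances. Neither result addresses whether the normalized expected regret converges on a fixed instance.

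**Graph structure.** The closest work is that of Saber, Ménard and Maillard (2020), hereafter SMM. They introduce the model studied here and compute its optimal constant $C^\star$. They propose two greedy strategies, IMED-GS and IMED-GS₂, and two tracking strategies, IMED-GS⋆ and IMED-GS⋆₂. For the greedy ones they state a property called Pareto-optimality (their Proposition 12). They do not expect these strategies to be optimal, although in their experiments the greedy and tracking strategies perform alike.

**Cycling in games.** Our examples rest on the observation that IMED-GS explores like fictitious play (Brown, 1951). Shapley (1964) showed that fictitious play can cycle through runs of geometrically growing length; see also Gaunersdorfer and Hofbauer (1995). The cycle we use is of that kind. Andrade et al. (2021) obtain a universality result for another game dynamics. The new difficulties here are to fit a cycle inside a symmetric metric, and to synchronize the random runs so that the oscillation survives in expectation.

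**Goal.** We ask how far the guarantee for the greedy strategies can be strengthened. Do they have a regret constant? Is their regret close to optimal, or at least appreciably smaller than without the graph?

**Outline and contributions.** In Section 2 we prove that, as a function of $\log T$, the regret asymptotically never grows faster than the graph-blind rate (Proposition 2). In Section 3 we show that this and monotonicity are the only restrictions on self-similar regret curves (Theorem 4, our main result, and Corollary 5). Corollary 6 then answers the three questions negatively on a single instance with 14 users. We know of no earlier example in which a standard index strategy has logarithmic expected regret without a limiting coefficient. Proposition 7 treats IMED-GS⋆₂. Proofs are in the appendices.

### 1.1 Setting

There are finitely many arms $a\in\mathcal A$ and users $b\in\mathcal B$. The couple $(a,b)$ gives independent Bernoulli rewards of mean $\mu_{a,b}\in(0,1)$. The learner knows a metric $\omega$ on $\mathcal B$, with values in $[0,1]$, such that
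$$|\mu_{a,b}-\mu_{a,b'}|\le\omega_{b,b'}\qquad\text{for all }a,b,b'.\tag{1}$$
One couple is pulled at each time. In the *controlled scenario* the learner picks both coordinates. In the *uncontrolled scenario* the user is imposed, and throughout this paper the users then arrive in round-robin order.

Let $\mu_b^\star=\max_a\mu_{a,b}$ and $\Delta_{a,b}=\mu^\star_b-\mu_{a,b}$. With $N_{a,b}(T)$ the number of pulls of $(a,b)$ up to time $T$, the regret is $R(T)=\sum_{a,b}\Delta_{a,b}\,\mathbb E N_{a,b}(T)$.

### 1.2 IMED type strategies

Let $\hat\mu_{a,b}(t)$ be the empirical mean, equal to $0$ before the first pull, and let $\hat\mu_b^\star=\max_a\hat\mu_{a,b}$. An arm attaining this maximum is a *leader* of $b$. The index of SMM is $I_{a,b}=\log N_{a,b}$ for a leader, and otherwise
$$I_{a,b}=\sum_{b':\ N_{a,b'}>0,\ \hat\mu_{a,b'}<\hat\mu^\star_b-\omega_{b,b'}}\Big[N_{a,b'}\,\mathrm{kl}\big(\hat\mu_{a,b'}\,\big|\,\hat\mu_b^\star-\omega_{b,b'}\big)+\log N_{a,b'}\Big],\tag{2}$$
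where $\mathrm{kl}$ is the Bernoulli divergence.

IMED-GS (controlled) pulls a couple of least index. IMED-GS₂ (uncontrolled) pulls an arm of least index for the current user; we omit a normalization by a factor that depends only on the user. Ties are broken arbitrarily. We call these two the *greedy strategies*.

We use two facts repeatedly. First, $I_{a,b}\ge\log N_{a,b}$ always. Second, the arm pulled at time $t+1$ has the least index among the arms of its user, so its index is at most $\log t$.

### 1.3 Notations

Let $K^a_{b,b'}=\mathrm{kl}(\mu_{a,b'}|\mu_b^\star-\omega_{b,b'})$ if $\mu_{a,b'}<\mu^\star_b-\omega_{b,b'}$, and $K^a_{b,b'}=0$ otherwise. With $(a,b)$ ranging over the sub-optimal couples, put
$$C^\star=\min\Big\{\sum_{a,b}\Delta_{a,b}n_{a,b}:\ n\ge0,\ \sum_{b'}K^a_{b,b'}n_{a,b'}\ge1\ \ \forall (a,b)\Big\},\qquad C^0=\sum_{a,b}\frac{\Delta_{a,b}}{K^a_{b,b}}.\tag{3}$$
The first is the lower-bound constant of SMM. The second is the Lai–Robbins constant when users are treated separately.

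**Definition 1 (Instance).** *An instance is a pair $(\omega,\mu)$ satisfying (1) in which every user has a unique optimal arm, and $\mu_{a,b'}\ne\mu_b^\star-\omega_{b,b'}$ for all sub-optimal $(a,b)$ and all $b'$. It is non-peculiar if the program in (3) has a unique solution.*

These are the regularity assumptions of SMM.

## 2. Regret upper bound

A greedy strategy pulls a sub-optimal couple only when the evidence against it falls to about $\log t$. The evidence is therefore never much below $\log t$, and there is never a deficit to make up quickly. This limits the increments of the regret.

**Proposition 2 (Speed limit).** *On every instance, both greedy strategies satisfy*
$$\max_{1\le T\le T'}\Big[R(T')-R(T)-C^0\log(T'/T)\Big]=o(\log T').$$
*Moreover, $C^\star\le\liminf R(T)/\log T\le\limsup R(T)/\log T\le C^0$.*

The last line appears in SMM (Corollary 8, and Appendix G for IMED-GS). The bound on increments is what identifies the possible curves.

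**Definition 3 (Profile).** *A profile is a continuous $F:(0,\infty)\to\mathbb R$ such that $F(\Lambda\ell)=\Lambda F(\ell)$ for some $\Lambda>1$ and all $\ell$. A strategy follows $F$ within $\varepsilon$ on an instance if*
$$\limsup_{T\to\infty}\frac{\big|R(T)/C^0-F(\log T)\big|}{\log T}\le\varepsilon.$$

Linear profiles correspond to regret constants. For any other profile, $F(\log T)/\log T$ is a non-constant periodic function of $\log\log T$.

## 3. Regret curves of IMED type strategies

### 3.1 The construction

Take two arms, with arm 1 optimal for everybody. To first order, the indices of arm 2 form the vector $KN_2$, and the next exploration goes to a smallest coordinate. This is fictitious play in the symmetric game with payoff matrix $-K$. We use four kinds of users.

- **Clock users** form $d$ groups of three, and the groups are explored in turn. Each turn is longer than the previous one by a fixed factor on the scale of $\log T$. The weights are symmetric, so the direction of the cycle has to come from the curvature of $\mathrm{kl}$.
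- **Delay users** fix the phase of the cycle. Their means are tiny, so the terms $\log N$ in (2) become large and almost deterministic offsets. These offsets outweigh the early noise.
- **The reader** is very costly to explore. Each group supplies a prescribed share of the evidence it needs, and it collects the rest itself.
- **An isolated user** adds a constant rate to the regret and sets the value of $C^\star$.

### 3.2 Attainable profiles

**Theorem 4 (Prescribed regret curves).** *Let $0<c<1$, and let $F$ be a profile with*
$$c\,(\ell'-\ell)\le F(\ell')-F(\ell)\le\ell'-\ell\qquad(0<\ell<\ell').$$
*For every $\varepsilon>0$ there is a non-peculiar two-armed instance with $|C^\star/C^0-c|\le\varepsilon$ on which both greedy strategies follow $F$ within $\varepsilon$.*

*If, for some $d\ge3$, $F$ is affine between consecutive powers of $\Lambda^{1/d}$ and has slope $c$ on $[1,\Lambda^{1/d}]$, then $4d+2$ users suffice.*

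Together with Proposition 2, this gives an exact description.

**Corollary 5 (Characterization).** *Fix a greedy strategy and a profile $F$. The following are equivalent:*

1. *for every $\varepsilon>0$, the strategy follows $F$ within $\varepsilon$ on some instance;*
2. *$F$ is nondecreasing and 1-Lipschitz.*

**Corollary 6 (No regret constant).** *Fix a greedy strategy, and let $\underline C$ and $\overline C$ be the lower and upper limits of $R(T)/\log T$.*

1. *For every $\varepsilon\in(0,1)$, some non-peculiar instance with two arms and 14 users has*
$$C^\star\le\varepsilon C^0,\qquad \underline C\le(1+\varepsilon)C^\star,\qquad\overline C\ge(1-\varepsilon)C^0.$$
2. *The triples $(C^\star,\underline C,\overline C)/C^0$ of non-peculiar two-armed instances are dense in $\{(c,u,v):0\le c\le u\le v\le1\}$.*

### 3.3 The IMED-GS⋆₂ strategy

Theorem 11 of SMM asserts that IMED-GS⋆₂ is asymptotically optimal, and omits the details of the proof. The pseudo-code (their Algorithm 4) stores at most two postponed requests per user. Each request names an arm that was a non-leader of some user when it was stored.

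The strategy first selects an arm $\bar a$ of least index for the current user. If $\bar a$ is a leader, it is pulled. Only otherwise does the strategy serve and erase a stored request, or pull $\bar a$ if there is none. A user who needs no exploration therefore never explores for others.

**Proposition 7 (Non-optimality as printed).** *For every $\varepsilon>0$ there is a non-peculiar instance with two arms and two round-robin users on which $C^\star\le\varepsilon C^0$ and Algorithm 4 of SMM has $\limsup R(T)/\log T\ge(1-\varepsilon)C^0$.*

This does not affect the controlled strategy IMED-GS⋆. Nor does it apply to a version that serves requests at every visit, which may be what SMM intended.

**Discussion.** In Corollary 6, the same strategy on the same problem is nearly optimal along one sequence of horizons and gains almost nothing from the graph along another. So Pareto-optimality cannot be upgraded to convergence, to a universal approximation ratio, or to a uniform relative gain over $C^0$.

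These are worst-case asymptotic statements. The horizons involved are far too large to simulate, and there is no conflict with the experiments of SMM. We do not prove that the examples persist under perturbation, or that 14 users are needed. Our synchronization uses the logarithmic terms of (2), so we make no claim about other indices.

## References

- G. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405, 2021.
- G. Brown. Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*, 1951.
- O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 2013.
- Y. Chen and J. Lu. Bandit allocational instability. arXiv:2602.07472, 2026.
- R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
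- A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 1995.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control and Optimization*, 1997.
- J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- H. Saber, P. Ménard and O.-A. Maillard. Optimal strategies for graph-structured bandits. arXiv:2007.03224, 2020.
- L. Shapley. Some topics in two-person games. In *Advances in Game Theory*, 1964.

## Appendix A. Proofs related to the regret upper bound (Section 2)

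Fix an instance and a greedy strategy. The rewards of each couple are drawn in advance, and $\hat\mu^m_{a,b}$ is the mean of the first $m$. Let $a_b^\star$ be the optimal arm of $b$. The first lemma follows the argument of Honda and Takemura, as adapted by SMM.

**Lemma 8 (Domination).** *There are a constant $A$ and an integrable $Y$ such that $N_{a,b}(T)\le A\log T+Y$ for all $T$ and all sub-optimal $(a,b)$.*

*Proof.* Let $4\delta$ be the smallest positive gap. Let $V\ge1$ be the least integer such that all empirical means with at least $V$ samples are $\delta$-accurate. It is integrable by Hoeffding's inequality.

For a couple of mean $\mu$, put $\mu'=\mu-2\delta$ and
$$W=\sup\{m\,\mathrm{kl}(\hat\mu^m|\mu')+\log m:\ m\ge1,\ \hat\mu^m<\mu'\},\qquad\sup\emptyset=0.$$
If $\mu'\le 0$ then $W=0$. Otherwise we use $\mathbb P(\hat\mu^m=x)\le e^{-m\,\mathrm{kl}(x|\mu)}$, together with $\mathrm{kl}(x|\mu)-\mathrm{kl}(x|\mu')\ge\mathrm{kl}(\mu'|\mu)$ for $x\le\mu'$. This gives
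$$\mathbb Ee^W\le1+\sum_m m^2e^{-m\,\mathrm{kl}(\mu'|\mu)}<\infty.$$
The variables $W_{a,b}$ are independent, so $Y=1+V+\prod_{a,b}e^{W_{a,b}}$ is integrable.

Suppose a sub-optimal $(a,b)$ is pulled at time $t+1$ with $n=N_{a,b}(t)\ge V$.

If $\hat\mu_b^\star\ge\mu_b^\star-2\delta$, then $a$ is not a leader, and Pinsker's inequality gives $2\delta^2n\le I_{a,b}\le\log t$.

Otherwise $N_{a_b^\star,b}<V$. Since $\log n\le I_{a^\star_b,b}$, the arm $a_b^\star$ is not a leader. By (1), $\hat\mu_b^\star-\omega_{b,b'}<\mu_{a_b^\star,b'}-2\delta$ for all $b'$. Hence $\log n\le I_{a_b^\star,b}\le\sum_{b'}W_{a_b^\star,b'}$. ∎

For a sub-optimal couple, define the Skorokhod-type running maximum
$$\Phi_{a,b}(T)=\max_{1\le t\le T}\Big(\log t-\sum_{b'\ne b}K^a_{b,b'}N_{a,b'}(t)\Big)_+\in[0,\log T].$$

**Lemma 9 (Reflection formula).** *Almost surely and in $L^1$, as $T'\to\infty$,*
$$\max_{T\le T'}\big|K^a_{b,b}N_{a,b}(T)-\Phi_{a,b}(T)\big|\,\big/\log T'\to0.$$

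*Proof.* By Lemma 8, almost sure convergence suffices.

We first show that $\log N_{a_b^\star,b}(t)=\log t-O(1)$. For round-robin users this follows from Lemma 8. In the controlled scenario, take the couple most pulled by time $t$. Just before its last pull, all indices were at least $\log(t/(|\mathcal A||\mathcal B|)-1)$. So every user had a leader with linearly many pulls, and for large $t$ this leader is optimal by Lemma 8.

Let $J(t)=\sum_{b'}K^a_{b,b'}N_{a,b'}(t)$. Let $\tilde I(t)$ be the sum (2) with $\hat\mu_{a^\star_b,b}$ in place of $\hat\mu^\star_b$. Then $\tilde I=J+o(\log t)$, as we check term by term.

- If $(a,b')$ is optimal, then $\mu_{a,b'}>\mu_b^\star-\omega_{b,b'}$ by (1) and Definition 1. Its term is eventually absent from both sums.
- A couple pulled finitely often contributes $O(1)$ to both.
- Any other couple has $O(\log t)$ pulls and a convergent empirical mean.

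Suppose $(a,b)$ is pulled infinitely often. It is eventually not a leader, so $\tilde I\le I_{a,b}$. Thus $J(t)\le\log t+o(\log t)$ whenever it is pulled at time $t+1$. Applied to the last pull up to $T$, this gives $K^a_{b,b}N_{a,b}(T)\le\Phi_{a,b}(T)+o(\log T)$. The same bound is trivial for a couple pulled finitely often.

For the other direction, let $s+1\le t$ be the time of the last pull of $(a_b^\star,b)$. At time $s$ all indices of $b$ are at least $\log t-O(1)$. For large $t$, no sub-optimal arm is then a leader, so $I_{a,b}(s)=\tilde I(s)$. Hence
$$J(t)\ge J(s)\ge\log t-o(\log t).\tag{4}$$
Using (4) for all $t\le T$ gives $K^a_{b,b}N_{a,b}(T)\ge\Phi_{a,b}(T)-o(\log T)$. ∎

*Proof of Proposition 2.* Counts are nondecreasing, so $\Phi_{a,b}(T')-\Phi_{a,b}(T)\le\log(T'/T)$. Multiply by $\Delta_{a,b}/K^a_{b,b}$, sum, and apply Lemma 9. Taking $T=1$ gives the bound $C^0$. By (4), $N(T)/\log T$ is feasible for (3) up to a factor $1+o(1)$, and Fatou's lemma gives the bound $C^\star$. ∎

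## Appendix B. Construction of the instance

Fix $c\in(0,1)$, $d\ge3$, $\rho>1$, a probability $\delta>0$, and slopes $g_j\in[0,1]$ for $j\in\mathbb Z_d$, with $g_0=0$. Arm 1 will be optimal for all users, and we drop the arm from $K$ and $\Delta$.

The last parameter chosen is a small $\tau>0$, and $L=\log(1/\tau)$. In Appendices B to D, constants in $O(\cdot)$ depend neither on $\tau$ nor on time.

### B.1 Reliable rewards

**Lemma 10 (Reliable rewards).** *There are $Z,Z'$, $\zeta\in(0,1/4)$ and $\bar p\in(0,1)$ with the following property. Suppose a user has means $(5\tau',p\tau')$ with $\tau'\le1/10$ and $p\le\bar p$. Then, with probability at least $1-\delta/(4d)$:*

- **(R1)** *for both arms and all $m$, $\ m|\hat\mu^m-\mu|\le Z(1+\tau'm)^{3/5}$;*
- **(R2)** *the first success of arm 1 comes at a pull numbered between $\zeta/\tau'$ and $Z'/\tau'$, and from then on its empirical mean lies in $[2\zeta\tau',Z'\tau']$;*
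- **(R3)** *the empirical mean of arm 2 is always below $\zeta\tau'$.*

*Proof.* Apply Kolmogorov's inequality on the blocks $2^k\le1+\tau'm<2^{k+1}$. It shows that (R1) fails with probability at most $20Z^{-2}\sum_{k\ge0}2^{-k/5}$. Fix $Z$ large.

Under (R1) there is $x_0\ge1$, depending only on $Z$, such that arm 1 has $\hat\mu^m\ge\tau'$ once $\tau'm\ge x_0$. This bounds the time of its first success, and gives $\hat\mu^m\ge\tau'/x_0$ from that success on. A success among the first $\zeta/\tau'$ pulls has probability at most $5\zeta$. Fix $\zeta\le1/(2x_0)$ small. The upper bound on the mean in (R2) then follows from (R1).

Finally, $(\hat\mu^m)_m$ is a nonnegative reversed martingale, so (R3) fails with probability at most $\bar p/\zeta$. Fix $\bar p$ small. ∎

### B.2 Means and weights

Let $\alpha=\rho^{d-2}$. Define a $d\times d$ matrix by $\Gamma_{j,j-1}=1$ and $\Gamma_{j,j+1}=-\alpha$, with zeros elsewhere. Put
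$$o_0=o_{d-1}=0,\qquad o_j=\rho^{j-1}\ \ (1\le j\le d-2),\qquad\theta_j=\tfrac32+\tfrac{o_j}{2\alpha}\in[\tfrac32,2).$$
Choose small numbers $0<p_0<\dots<p_{d-1}\le\bar p$, then a small $\eta>0$, then $\tau$. The $4d+2$ users are as follows.

| user | $\mu_{1,b}$ | $\mu_{2,b}$ |
|---|---|---|
| clock user $(j,l)$, $j\in\mathbb Z_d$, $l\in\{1,2,3\}$ | $5\tau$ | $p_j\tau$ |
| delay user $e_j$, $j\in\mathbb Z_d$ | $5\tau^{\theta_j}$ | $p_0\tau^{\theta_j}$ |
| reader $z$ | $\frac12+5\tau$ | $\frac12$ |
| isolated user $z'$ | $\frac12+\Delta_{z'}$ | $\frac12$ |

The ratio $\Delta/\mathrm{kl}(\frac12|\frac12+\Delta)$ takes every positive value, so we may choose $\Delta_{z'}$ with
$$\frac{\Delta_{z'}}{K_{z',z'}}=\frac c{1-c}\cdot\frac{\Delta_z}{K_{z,z}}.$$
Clock and delay users are called *small*. A small user $b$ has scale $\tau_b=\tau^{\theta(b)}$, where $\theta(b)=1$ for clock users and $\theta(e_j)=\theta_j$.

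The function $\mathrm{kl}_\tau(x|y)=\mathrm{kl}(\tau x|\tau y)/\tau$ extends smoothly to $\tau=0$ for $x,y>0$, with value $x\log(x/y)+y-x$. For small $x$ and $\tau$ it is close to $y$. Put
$$\psi_j(q,q')=\tfrac23\mathrm{kl}_\tau(p_j|q)+\tfrac13\mathrm{kl}_\tau(p_j|q'),\qquad\kappa_j=\tau\,\psi_j\big(2,\,2+\tfrac1{20d}\big).$$

**Between groups.** We have $\partial_y\mathrm{kl}_\tau(x|y)=(y-x)/(y(1-\tau y))$. So the Jacobian determinant of $(\psi_i,\psi_j)$ is a nonzero multiple of $(p_i-p_j)(q-q')$. Apply the implicit function theorem at $\eta=\tau=0$. For each pair $\{i,j\}$ it gives $(q_{ij},q'_{ij})$ near $(2,2+\frac1{20d})$ with
$$\tau\psi_j(q_{ij},q'_{ij})=\kappa_j(1-\eta\Gamma_{i,j}),\qquad\tau\psi_i(q_{ij},q'_{ij})=\kappa_i(1-\eta\Gamma_{j,i}).$$
The weight between $(i,l)$ and $(j,l')$ is $\tau(5-q'_{ij})$ if $l=l'$, and $\tau(5-q_{ij})$ otherwise.

**Within a group.** The weight is $\tau(5-q_{jj})$, where $q_{jj}\in(0.4,0.6)$ solves $\tau\psi_j(q_{jj},5)=\kappa_j$.

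**Delay users.** The weight between $e_j$ and $(j,l)$ is $5\tau-q^e_j\tau^{\theta_j}$, where $q_j^e\in(0.9,1.1)$ is chosen so that $K_{(j,l),e_j}=\frac15K_{e_j,e_j}$. All remaining weights between small users equal $5.5\tau$.

**Reader.** The weight between $z$ and a small user $b$ is $\frac12+5\tau-q^z_b\tau$. For $b=(j,l)$, choose $q_b^z\in[0,2.6)$ so that $K_{z,b}=\frac54(1-g_j)\kappa_j$, taking $q_b^z=0$ if $g_j=1$. For delay users, $q_b^z=0$.

**Isolated user.** Its weight to every other user is $1$.

By construction, every row of the $3\times3$ block $(i,j)$ of $K$ has average
$$\bar K_{i,j}=\kappa_j(1-\eta\Gamma_{i,j}).\tag{5}$$
Each block is a constant matrix plus $\gamma_{ij}$ times the identity, with
$$\gamma_{ij}>0,\qquad\gamma_{ii}\ge4\tau,\qquad\sum_{j\ne i}\gamma_{ij}\le\tau.\tag{6}$$

**Lemma 11 (Validity).** *This is a non-peculiar instance. As $\tau\to0$,*
$$\frac{\Delta_z}{K_{z,z}}\sim\frac1{10\tau},\qquad C^0=\frac{\Delta_z}{K_{z,z}}+\frac{\Delta_{z'}}{K_{z',z'}}+O(1),\qquad C^\star=\frac{\Delta_{z'}}{K_{z',z'}}+O(1).$$

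*Proof.* Weights between distinct small users lie in $[2.9\tau,5.5\tau]$. Their weights to $z$ exceed $\frac12$ and differ by at most $2.6\tau$. So $\omega$ is a metric.

Condition (1) is read off the table, using $q_j^e\le5$ and $q_b^z\tau\le\mu_{1,b}\le 5\tau$. Each number $\mu_{1,b}-\omega_{b,b'}$ is either nonpositive or larger than $\mu_{2,b'}$. Hence Definition 1 holds.

We now solve (3). Let $X_j=\sum_ln_{(j,l)}$. The average of the three constraints of group 1 is
$$\sum_j\bar K_{1,j}X_j+\tfrac15K_{e_1,e_1}n_{e_1}\ge1.$$
Multiply its left side by $\lambda=(5-p_0)\tau/\bar K_{1,0}$, which is close to $2.5$, and subtract the result from the objective. The remaining linear form vanishes on group 0. Its other coefficients are positive:

- For $e_1$, this holds because $\Delta_{e_1}/K_{e_1,e_1}$ is close to $1>\lambda/5$.
- For a group $j\neq0$, it holds for small $\eta$ because $(5-p_j)\tau/\kappa_j$ increases strictly with $p_j$, also at $\tau=0$. Indeed, $\mathrm{kl}_\tau(p|q)/(q-p)$ and $(q-p)/(5-p)$ both decrease in $p$ when $p<q<5$.
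- For the other users, the coefficient is unchanged.

The constraints force $n_b\ge1/K_{b,b}$ for the delay users and for $z'$. We thus obtain a lower bound on the objective. A feasible point attains it exactly when these inequalities are equalities, all other variables outside group 0 vanish, and the three constraints of group 1 are tight.

The block $(1,0)$ is invertible by (6). So these conditions determine one point, uniform on group 0, with $X_0=\frac45/\bar K_{1,0}$. It is feasible because $\bar K_{i,0}\ge\bar K_{1,0}$ for all $i$ and $K_{z,(0,l)}=\frac54\kappa_0\ge\frac54\bar K_{1,0}$. It is therefore the unique solution. The estimates follow, since $\Delta_b/K_{b,b}=O(1)$ for small users. ∎

## Appendix C. Finite-time analysis

Let $\Omega$ be the event that (R1)–(R3) hold for all $4d$ small users, so $\mathbb P(\Omega)\ge1-\delta$. We work on $\Omega$, with $\tau$ small, under either greedy strategy.

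Write $\ell=\log t$, $t_0=\lceil e^{8L}\rceil$ and $x_b=\tau_bN_{2,b}$. For a small user $b$, put
$$H_b(t)=\sum_{b':K_{b,b'}>0}\big(K_{b,b'}N_{2,b'}(t)+\theta(b')L\big).$$
For $b=(j,l)$ the sum runs over all clock users and $e_j$. For a delay user it has the single term $b'=b$.

### C.1 Strategy-based empirical bounds

**Lemma 12 (Empirical bounds).** *Clock users have $x_b(t_0)=O(\sqrt L)$. For $t\ge t_0$ and every small $b$, we have $x_b=O(\ell)$ and*
$$H_b(t)\ge\ell-O(\ell^{3/5}).\tag{7}$$
*If in addition $b$ is a delay user, or $(2,b)$ is pulled at time $t+1$, then*
$$H_b(t)\le\ell+O(\ell^{3/5}).\tag{8}$$

*Proof. Step 1: counts.* By (R2) and (R3), arm 1 is the only leader of $b$ from its first success on. Before that success, arm 2 may lead alone only if it has had a success itself. By (R3), this needs more than $1/(\zeta\tau_b)\ge2x_0/\tau_b$ pulls, where $x_0$ is as in the proof of Lemma 10.

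While both empirical means are zero, both arms are leaders and their counts differ by at most one. Arm 1 succeeds within $\lceil x_0/\tau_b\rceil$ pulls, hence before arm 2. So arm 1 is always a leader. At the end of this initial *tie phase*, $\zeta/2\le x_b\le O(1)$.

It follows that $N_{2,b}\le N_{1,b}+1$ at all times. In the controlled scenario, the count of every couple is at most $N_{1,b}+1$. In both scenarios,
$$N_{1,b}(t)\ge t/(2|\mathcal B|)-1.\tag{9}$$
After the tie phase, a pull of $(2,b)$ requires $N_{2,b}\,\mathrm{kl}(\zeta\tau_b|2\zeta\tau_b)+\log N_{2,b}\le\log N_{1,b}$. With (R1), this gives, after the tie phase,
$$x_b=O\big(1+\log_+(\tau_bN_{1,b})\big),\qquad|\hat\mu_{1,b}-\mu_{1,b}|=O\big(\tau_b(\tau_bN_{1,b})^{-2/5}\big).\tag{10}$$

*Step 2: the clock waits.* Up to $\ell=L+\sqrt L$, clock users have $x_b=O(\sqrt L)$ by (10). Afterwards, (9) and (10) show that their tie phases are over and that $\hat\mu_{1,b}/\tau$ is arbitrarily close to $5$ for small $\tau$.

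By (R3), all $3d$ clock users then appear in the index (2) of each clock user. That index is at least $3d(L+\log(\zeta/2))>8L$. So no clock user pulls arm 2 again up to time $t_0$.

*Step 3: the index.* We claim that
$$I_{2,b}=H_b+O(\ell^{3/5})\tag{11}$$
for a delay user at all times after its tie phase, and for a clock user when $\ell\ge7L$.

For a delay user, (R2) shows that only its own term appears in (2). For a clock user with $\ell\ge7L$, (9) and (10) give $|\hat\mu_{1,b}-\mu_{1,b}|=O(\tau^2e^{-\ell/10})$. Since $\tau_{b'}\ge\tau^2$ for all small $b'$, the sums defining $I_{2,b}$ and $H_b$ run over the same users.

The function $\mathrm{kl}_{\tau_{b'}}$ is bounded on the range allowed by (R2) and (R3), and Lipschitz near the true arguments, uniformly in $\tau$. So the two terms of index $b'$ differ by
$$O\big(N_{2,b'}|\hat\mu_{2,b'}-\mu_{2,b'}|+N_{2,b'}|\hat\mu_{1,b}-\mu_{1,b}|+|\log x_{b'}|\big).$$
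By (R1) and (10), these three quantities are $O(\ell^{3/5})$, $O(1)$ and $O(\log\ell)$. This proves (11).

*Step 4: conclusion.* A pulled couple has index at most $\ell$, which gives (8). For a delay user, apply this at its last pull of arm 2. If that pull was in the tie phase, then $H_b\le2L+O(1)$.

For (7), let $s+1\le t$ be the time of the last pull of $(1,b)$. By (9), both $\log s$ and $I_{2,b}(s)$ are at least $\ell-O(1)\ge7L$. Apply (11) at time $s$ and use $H_b(t)\ge H_b(s)$. ∎

### C.2 Reduction to fictitious play

Let the *mass* $M_j(t)$ be $\kappa_j$ times the number of pulls of arm 2 in group $j$ after time $t_0$. Put $|M|=\sum_jM_j$, and define the *scores*
$$u_j=M_{j-1}-\alpha M_{j+1}-\sigma o_j,\qquad\text{where }\sigma=\frac{2L}{5\eta\alpha}.$$

**Lemma 13 (Group dynamics).** *For $t\ge t_0$,*
$$H_{(j,l)}=|M|-\eta u_j+\tfrac15\ell+(3d+\tfrac65)L+O(\ell^{3/5}).\tag{12}$$
*Moreover $|M|\to\infty$, and $M_j$ increases only when*
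$$u_j\ge\max_iu_i-O\big((\sigma+|M|)^{3/5}\big).\tag{13}$$

*Proof.* Let $D=\max_{j,l,l'}(x_{(j,l)}-x_{(j,l')})$ be the imbalance within groups. At time $t_0$ it is $O(\sqrt L)$. A pull at $(j,l)$ raises it, by $\tau$, only if $x_{(j,l)}-x_{(j,l')}=D$ for some $l'$. In that case (6), (7) and (8) give
$$4D-D\le H_{(j,l)}-H_{(j,l')}\le O(\ell^{3/5}).$$
Hence $D=O(\ell^{3/5})$ throughout.

By (5), the clock users therefore contribute $|M|-\eta(\Gamma M)_j+3dL+O(\ell^{3/5})$ to $H_{(j,l)}$. By Lemma 12, $K_{e_j,e_j}N_{2,e_j}=\ell-\theta_jL+O(\ell^{3/5})$. So $e_j$ contributes $\frac15\ell+\frac45\theta_jL+O(\ell^{3/5})$. Since $\frac45\theta_jL=\frac65L+\eta\sigma o_j$, we obtain (12).

Now (7) and (12) imply $\ell=O(\sigma+|M|)$, so $|M|\to\infty$. Comparing (8) for the pulled user with (7) for the other groups gives (13). ∎

### C.3 The clock

**Lemma 14 (Phases).** *Let $E_k=(\sigma\rho^k)^{3/5}$. For large $\sigma$, the increments of $M$ split into consecutive phases $k=0,1,\dots$ such that:*

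1. *phase $k$ has total mass $s_k=\sigma\rho^k(1+O(\sigma^{-2/5}))$;*
2. *all but $O(E_k)$ of this mass goes to group $k\bmod d$;*
3. *$|\max_iu_i|=O(E_k)$ during phase $k$.*

*Proof.* Group indices are taken modulo $d$. Phase $k$ ends just before the first increment of $M_{k+1}$ that follows its start. Set $s_i=\sigma\rho^i$ for $i<0$.

We show by induction that, at the start of phase $k$, we have $s_i/(\sigma\rho^i)\in[\frac12,2]$ for all $i<k$, and
$$u_k-u_{k-1}=O(E_k),\qquad u_k-u_{k+m}=\alpha s_{k+m+1-d}+O(E_k)\quad(1\le m\le d-2).\tag{14}$$
For $k=0$ this holds without error terms, by the choice of the $o_j$.

As long as phase $k$ has mass at most $3\sigma\rho^k$, the tolerance in (13) is $O(E_k)$. The main terms in the second part of (14) are at least $\sigma\rho^k/2$, which is much larger. So at first only groups $k-1$ and $k$ can be pulled.

An increment of $M_{k-1}$ raises $u_k$, and an increment of $M_k$ lowers $u_{k-1}$. Either one increases $u_k-u_{k-1}$ by at least its size. After mass $O(E_k)$, group $k-1$ is therefore excluded by (13).

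From then on only $M_k$ grows. This raises $u_{k+1}$ at rate $1$, lowers $u_{k-1}$ at rate $\alpha$, and changes no other score. By (13), the phase ends when $u_{k+1}=u_k+O(E_k)$. Hence
$$s_k=\alpha s_{k+2-d}+O(E_k)<3\sigma\rho^k.\tag{15}$$

Over the phase, $u_{k-1}$ has fallen by $\alpha s_k+O(E_k)$, and each score other than $u_{k\pm1}$ has moved by $O(E_k)$. This gives (14) for $k+1$.

The constants do not grow with $k$. The first estimate in (14) comes directly from (13) at two consecutive increments. Each of the other estimates is created from the first and carried through at most $d-2$ phases.

Dividing (15) by $\sigma\rho^k$ gives
$$\frac{s_k}{\sigma\rho^k}=\frac{s_{k+2-d}}{\sigma\rho^{k+2-d}}+O\big((\sigma\rho^k)^{-2/5}\big).$$
These errors sum to $O(\sigma^{-2/5})$. This proves claim 1 and closes the induction, and claim 2 was shown along the way. The largest score starts at $0$ and moves by $O(E_i)$ in phase $i$, which gives claim 3. ∎

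The relative error in claim 1 is uniform in $k$. Thus all runs in $\Omega$ stay synchronized forever.

## Appendix D. Proof of Theorem 4 (main result)

### D.1 Choice of the slopes

Write $F(\ell)=c\ell+(1-c)F_1(\ell)$. Then $F_1$ is a nondecreasing 1-Lipschitz profile, and $F_1(0^+)=0$.

Let $\rho=\Lambda^{1/d}$. For $1\le j<d$, let $g_j$ be the slope of the chord of $F_1$ over $[\rho^j,\rho^{j+1}]$, and let $g_0=0$. Let $G$ be the continuous function with $G(0^+)=0$ and slope $g_{k\bmod d}$ on $[\rho^k,\rho^{k+1}]$ for all $k\in\mathbb Z$.

Replacing $F_1$ by its chords changes it by at most $(\rho-1)\ell$. Setting $g_0=0$ changes it by at most $(\rho-1)\ell\Lambda/(\Lambda-1)$. So for large $d$,
$$|G(\ell)-F_1(\ell)|\le\varepsilon\ell/3\qquad\text{for all }\ell.$$
In the special case at the end of the theorem, $G=F_1$ for the given $d$.

Build the instance of Appendix B with $\delta=\varepsilon/3$. Choose $\tau$ so that $\frac54\sigma/(\rho-1)=\Lambda^r$ for a large integer $r$. This allows $\tau$ to be arbitrarily small.

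### D.2 The regret of the reader

Fix $\tau$, work on $\Omega$, and let $t\to\infty$. In (12), use (7) for a group of largest score, and (8) at the last increment of $M$. With claim 3 of Lemma 14, this gives $|M|=\frac45\ell+o(\ell)$. Therefore
$$\ell-\sum_{b\ne z}K_{z,b}N_{2,b}(t)=\ell-\tfrac54\sum_j(1-g_j)M_j+o(\ell)=\tfrac54\sum_jg_jM_j+o(\ell).\tag{16}$$

If Lemma 14 held without error terms, $\frac54|M|+\Lambda^r$ would cross the interval $[\rho^{rd+k},\rho^{rd+k+1}]$ during phase $k$. On this interval $G$ has slope $g_{k\bmod d}$, so (16) would equal $G(\ell)+o(\ell)$.

Up to the current phase, the errors in the masses $s_k$ total $O(\sigma^{-2/5})\ell$ for large $\ell$. The mass given to the wrong group totals $o(\ell)$. Since $0\le g_j\le1$, the quantity (16) equals $G(\ell)+O(\sigma^{-2/5})\ell+o(\ell)$.

As $G$ is nonnegative and nondecreasing, on $\Omega$ we get
$$\limsup_{T\to\infty}\frac{|\Phi_{2,z}(T)-G(\log T)|}{\log T}=O(\sigma^{-2/5}).$$
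This ratio never exceeds $1$, on $\Omega$ or off it. Lemma 9 and the reverse Fatou lemma give
$$\limsup_{T\to\infty}\frac{|K_{z,z}\,\mathbb EN_{2,z}(T)-G(\log T)|}{\log T}\le O(\sigma^{-2/5})+\frac\varepsilon3.$$

Lemma 9 also gives $K_{z',z'}\mathbb EN_{2,z'}(T)\sim\log T$, and shows that the small users contribute $O(1)$ to $\limsup R(T)/\log T$. By Lemma 11, as $\tau\to0$ we have $C^0\to\infty$, the shares of $z$ and $z'$ in $C^0$ tend to $1-c$ and $c$, and $C^\star/C^0\to c$. Taking $\tau$ small proves Theorem 4. ∎

### D.3 Proof of the corollaries

*Proof of Corollary 5.* If $F$ is nondecreasing and 1-Lipschitz, apply Theorem 4 to $c\ell+(1-c)F(\ell)$ with $c$ small.

Conversely, suppose $F$ is followed within $\varepsilon$. Fix $\ell<\ell'$, take $T=\lfloor\exp(\Lambda^k\ell)\rfloor$ and $T'=\lfloor\exp(\Lambda^k\ell')\rfloor$, and let $k\to\infty$. The monotonicity of $R$ and Proposition 2 give
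$$-\varepsilon(\ell+\ell')\le F(\ell')-F(\ell)\le\ell'-\ell+\varepsilon(\ell+\ell').$$
Let $\varepsilon\to0$. ∎

*Proof of Corollary 6.* For claim 1, take $c=\varepsilon/2$, $d=3$ and $\Lambda=\rho^3$. Let $F$ have slope $c$ on $[1,\rho]$ and slope $1$ on $[\rho,\rho^3]$. Then $F(\rho)/\rho\le c+1/\rho$ and $F(\rho^3)/\rho^3\ge1-\rho^{-2}$. Take $\rho$ large, and apply Theorem 4 with an accuracy much smaller than $\varepsilon^2$. It uses $4\cdot3+2=14$ users.

For claim 2, let $0<c<u<v<1$ and $\Lambda=\rho^2$. Let $F$ have slope $u$ on $[1,\rho]$ and slope $v$ on $[\rho,\rho^2]$. The minimum and maximum of $F(\ell)/\ell$ are within $1/\rho$ of $u$ and $v$. Apply Theorem 4. ∎

## Appendix E. IMED-GS⋆₂: Proof of Proposition 7

Fix a small $\delta>0$. Take a user $h$ with means $(\tau,\tau^2)$ and a user $z$ with means $(\frac12+\tau,\frac12)$. Let $\omega_{h,z}=\frac12+(1-\delta)\tau$. For small $\tau$ this is an instance, and as $\tau\to0$,
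$$K_{h,h}\sim\tau,\qquad K_{z,h}\sim\delta\tau,\qquad K_{z,z}\sim2\tau^2,\qquad K_{h,z}=0.$$
The constraint of $z$ is strictly cheaper to meet through $h$. So (3) has the unique solution $n_h=1/K_{z,h}$, $n_z=0$. Thus $C^\star\to1/\delta$, while $C^0\sim1/(2\tau)$.

We may assume $R(T)=O(\log T)$, since otherwise there is nothing to prove. Markov's inequality and the Borel–Cantelli lemma along $T=2^k$ then give $N_{2,b}(t)=o(t)$ almost surely.

Suppose arm 2 is a leader at a late visit of $b$. Then $I_{2,b}=\log N_{2,b}<\log N_{1,b}\le I_{1,b}$, so it is pulled. This cannot happen infinitely often, because both empirical means would then converge and arm 2 would stop being a leader. So eventually arm 1 is the only leader of both users.

From then on, every new request names arm 2. At most four older requests remain to be served. Hence, after an almost surely finite time, the strategy always pulls an arm of least index for the current user.

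The own term of $I_{2,h}$ now gives $N_{2,h}(T)\le(1+o(1))\log T/K_{h,h}$, and likewise $N_{2,z}(T)=O(\log T)$. At the last pull of $(1,z)$ up to time $T$, we have $I_{2,z}\ge\log T-O(1)$. As in (4), it follows that
$$K_{z,h}N_{2,h}(T)+K_{z,z}N_{2,z}(T)\ge(1-o(1))\log T.$$
By Fatou's lemma,
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\Big(1-\frac{K_{z,h}}{K_{h,h}}\Big)\frac{\Delta_z}{K_{z,z}}.$$
The right side is $(1-\delta+o(1))C^0$ as $\tau\to0$. Take $\delta=\varepsilon/2$ and $\tau$ small. ∎
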